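\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\renewcommand{\abstractname}{Summary}

\title{A Short Analysis of Hadamard-Modulated Posterior Matching\\ for Symmetric Gaussian Broadcast Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the $M$-user Gaussian broadcast channel with independent unit-variance noises and noiseless feedback. Truong and Yamamoto proved that their time-varying posterior matching scheme attains the linear-feedback sum-capacity of this channel whenever a Hadamard matrix of order $M$ exists. We give a short, self-contained proof of this achievability theorem. With constant gains and Hadamard modulation, each channel input is a fixed multiple of the input sent $M$ steps earlier plus independent noise, so a scalar variance computation replaces the matrix analysis. The proof also gives an explicit doubly exponential error bound at a guaranteed rate. A complex variant of the scheme, run on pairs of channel uses, attains the same sum-rate for every $M$ by the same computation.
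\end{abstract}

\section{Introduction}\label{sec:intro}

Feedback can enlarge the capacity region of the additive white Gaussian noise broadcast channel (AWGN-BC). Ozarow and Leung \cite{OL} showed this for two users by adapting the Schalkwijk--Kailath code \cite{SK}, and Kramer \cite{Kramer} treated more users by means of periodic modulation. Higher rates came from control theory, first in the two-user code of Elia \cite{Elia} and then in the linear quadratic Gaussian (LQG) code of Ardestanizadeh, Minero and Franceschetti \cite{LQG}. On the symmetric channel with independent noises and power $P$, the LQG code has sum-rate $\frac12\log(1+P\lambda)$, where $\lambda$ solves \eqref{eq:lambda} below. Belhadj Amor, Steinberg and Wigger \cite{ASW}, building on \cite{AWKJ}, showed that no linear-feedback code does better. This sum-rate is therefore called the linear-feedback sum-capacity.

Several proofs of its achievability are known. The proof in \cite{LQG} needs the stabilizing solution of a matrix Riccati equation and a further lemma on the eigenvalues of that solution. The route through \cite{ASW} needs a duality theorem and the analysis of a multiple-access code. Ahmad, Chance and Love \cite{ACL}, and more recently Malayter et al.\ \cite{BMCL}, avoid Riccati equations. They describe a Hadamard-modulated code by triangular matrices whose size grows with the block length, evaluate its power and residual noise as explicit sums, and pass to the limit.

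Truong and Yamamoto \cite{TY} extended the posterior matching scheme of Shayevitz and Feder \cite{SF} to the AWGN-BC. Their main result \cite[Theorem 2]{TY} is that this real-valued scheme also attains the linear-feedback sum-capacity. It assumes that a Hadamard matrix of order $M$ exists, as announced in their introduction. Their proof follows the eigenvalues of a shifted covariance matrix by induction. The gain and the shift come from a pair of nonlinear equations, and a separate start-up phase steers the eigenvalues to the required values.

In this paper, we prove the theorem of Truong and Yamamoto by following the channel input $X_n$ itself. Any $M$ consecutive modulation vectors are orthogonal, so the inputs sent strictly between times $n$ and $n+M$ drop out of $X_{n+M}$. For suitable constant gains, what remains is
\[
X_{n+M}=\sqrt q\,X_n+\bigl(\text{independent noise of variance }(1-q)P\bigr),
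\qquad q=\frac1{1+P\lambda}.
\]
The computation behind this identity bounds both the input power and the state of the encoder. It involves no covariance matrix, no start-up phase and no evaluation of the residual noise at a receiver.

The contribution is this argument; the rate and the ingredients of the code are known. The scheme and its Hadamard modulation are those of \cite{TY}, and cycling through orthogonal vectors goes back to \cite{Kramer}. Our gain and the resulting power formula appear in \cite{ACL,BMCL}, and our encoder responds to noise exactly as the code of \cite{BMCL} does (Remark~\ref{rem:filter}). Serving the coordinates of a state one at a time is also familiar in control over Gaussian channels; see \cite[Section VI]{ZOYS}. As in \cite{TY}, the converse of \cite{ASW} only identifies the rate as the linear-feedback sum-capacity. We neither reprove it nor use it in any proof.

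Sections~\ref{sec:model} and~\ref{sec:scheme} recall the channel and the scheme, and Section~\ref{sec:error} bounds the error probability. The main theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:allM} treats arbitrary $M$ with complex modulation.

\section{Channel Model and Preliminaries}\label{sec:model}

\subsection{Mathematical Notations}

Logarithms have base $2$ and $\exp(x)=e^x$. Vectors are columns, and $\|\cdot\|$ is the Euclidean norm. A Hadamard matrix of order $M$ is an $M\times M$ matrix with entries $\pm1$ and pairwise orthogonal columns. We use the Chernoff bound: a centered Gaussian variable $G$ of variance at most $W$ satisfies
\begin{equation}\label{eq:tail}
\bbP(|G|\ge t)\le 2\exp\bigl(-t^2/(2W)\bigr),\qquad t>0.
\end{equation}

\subsection{Symmetric AWGN-BCs with Feedback}

At time $n$ the encoder sends $X_n\in\mathbb R$, and user $m\in\{1,\dots,M\}$ observes
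\[
Y_n^{(m)}=X_n+Z_n^{(m)},\qquad Z_n^{(m)}\sim\mathcal N(0,1).
\]
The message for user $m$ is a uniform point $\Theta_m\in(0,1)$. All messages and noise samples are mutually independent. The input $X_n$ may depend on the messages and on all earlier outputs.

From its own outputs up to time $n$, user $m$ forms an open interval $\Delta_n^{(m)}\subset(0,1)$. Its error probability and its rate are
\[
p_{n,e}^{(m)}=\bbP\bigl(\Theta_m\notin\Delta_n^{(m)}\bigr),\qquad
R_n^{(m)}=-\frac1n\log\bigl|\Delta_n^{(m)}\bigr|.
\]
Following \cite{SF,TY}, we call $(R_1,\dots,R_M)$ \emph{achieved within power $P$} if, for every $m$,
\begin{equation}\label{eq:ach}
p_{n,e}^{(m)}\to0,\qquad \bbP\bigl(R_n^{(m)}<R_m\bigr)\to0,\qquad
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\bbE[X_k^2]\le P.
\end{equation}

\section{The Time-varying Coding Scheme}\label{sec:scheme}

We recall the scheme of \cite[Section 3]{TY}. Its parameters are deterministic real numbers $P_0>0$, $a_n^{(m)}>0$, $b_n^{(m)}$, $\alpha_n^{(m)}$ and $\beta_n$. Let $F_S$ be the distribution function of $\mathcal N(0,P_0)$.

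\subsection{Encoding Scheme}

The initial states are $S_1^{(m)}=F_S^{-1}(\Theta_m)$, which are independent $\mathcal N(0,P_0)$ variables. They are sent one at a time, and user $m$ keeps $Y_1^{(m)}=S_1^{(m)}+Z_1^{(m)}$. As in \cite{TY}, these $M$ slots are together labeled $n=1$; the fixed overhead has no effect on limiting rates. The states and the later inputs are
\begin{align}
S_{n+1}^{(m)}&=\frac{S_n^{(m)}-b_n^{(m)}Y_n^{(m)}}{a_n^{(m)}} &&(n\ge1),\label{eq:state}\\
X_n&=\beta_n\sum_{m=1}^M\alpha_n^{(m)}S_n^{(m)} &&(n\ge2).\label{eq:input}
\end{align}
We write $\bS_n$ and $\ba_n$ for the vectors with entries $S_n^{(m)}$ and $\alpha_n^{(m)}$.

\subsection{Decoding Scheme}

User $m$ knows the maps $w_k^{(m)}(x)=a_k^{(m)}x+b_k^{(m)}Y_k^{(m)}$ for $k\le n$, and hence their composition $T_n^{(m)}=w_1^{(m)}\circ\dots\circ w_n^{(m)}$. For a number $t>0$, chosen in advance for each $n$ and $m$, it outputs
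\begin{equation}\label{eq:dec}
\Delta_n^{(m)}=\Bigl(F_S\bigl(T_n^{(m)}(-t)\bigr),\ F_S\bigl(T_n^{(m)}(t)\bigr)\Bigr).
\end{equation}

\section{Error Analysis for the Time-varying Coding Scheme}\label{sec:error}

The following is an explicit form of the achievability statement in \cite[Theorem 1]{TY}. Its proof is the usual one for codes of Schalkwijk--Kailath type.

\begin{theorem}\label{thm:error}
Fix $m$ and $R_m\ge0$, and suppose that $\bbE[(S_n^{(m)})^2]\le W$ for all $n\ge2$. Put $A_n=a_1^{(m)}\cdots a_n^{(m)}$ and decode with $t=\sqrt{\pi P_0/2}\;2^{-nR_m}/A_n$. Then $R_n^{(m)}\ge R_m$ for every output sequence, and
\begin{equation}\label{eq:error}
p_{n,e}^{(m)}\le2\exp\Bigl(-\frac{\pi P_0}{4W}\cdot\frac{2^{-2nR_m}}{A_n^2}\Bigr).
\end{equation}
In particular, $p_{n,e}^{(m)}\to0$ if $\limsup_n a_n^{(m)}<2^{-R_m}$.
\end{theorem}

\begin{proof}
The map $T_n^{(m)}$ is affine with slope $A_n>0$, and $0<F_S'\le(2\pi P_0)^{-1/2}$. Hence
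\[
|\Delta_n^{(m)}|\le 2tA_n(2\pi P_0)^{-1/2}=2^{-nR_m}.
\]
By \eqref{eq:state}, $S_k^{(m)}=w_k^{(m)}(S_{k+1}^{(m)})$ for all $k$, so $\Theta_m=F_S(T_n^{(m)}(S_{n+1}^{(m)}))$. An error therefore occurs exactly when $|S_{n+1}^{(m)}|\ge t$. This state is a linear combination of the initial states and the noises, so it is a centered Gaussian variable. Now \eqref{eq:tail} gives \eqref{eq:error}.
\end{proof}

\section{Sum-Rate for the $M$-user Symmetric AWGN-BC with Feedback}\label{sec:main}

For $P>0$, let $\lambda$ be the largest solution in $[1,M]$ of
\begin{equation}\label{eq:lambda}
(1+P\lambda)^{M-1}=\Bigl(1+\frac PM\lambda(M-\lambda)\Bigr)^M,
\end{equation}
and put $R^*=\frac1{2M}\log(1+P\lambda)$. A solution exists by continuity. Indeed, at $\lambda=1$ the left side is at most the right side by the arithmetic--geometric mean inequality, and at $\lambda=M$ it is at least the right side.

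\begin{theorem}\label{thm:main}
Consider the channel of Section~\ref{sec:model}, and suppose that a Hadamard matrix of order $M$ exists. With suitable parameters, the scheme of Section~\ref{sec:scheme} achieves within power $P$ every tuple with $0\le R_m<R^*$ for all $m$. It thus attains the sum-rate
\[
MR^*=\tfrac12\log(1+P\lambda).
\]
More precisely, every channel use has expected power at most $P$, and for all $n$ and $m$ we have $R_n^{(m)}\ge R_m$ surely and
\begin{equation}\label{eq:dexp}
p_{n,e}^{(m)}\le2\exp\bigl(-c\,2^{2n(R^*-R_m)}\bigr),\qquad
c=\frac{\pi}{4M}(1+P\lambda)^{-2-1/M}.
\end{equation}
\end{theorem}

\begin{remark}
The assertion about the sum-rate is \cite[Theorem 2]{TY}. The error bound given there has an arbitrarily slowly vanishing factor in place of the constant $c$, so it follows from \eqref{eq:dexp}. Since the event $R_n^{(m)}<R_m$ never occurs here, the retransmissions discussed in \cite[Section 4]{TY} are not needed.
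\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Define
\begin{equation}\label{eq:const}
q=\frac1{1+P\lambda},\qquad a=q^{1/(2M)}=2^{-R^*},\qquad b=\frac{1-q}{M}.
\end{equation}
Taking $M$-th roots in \eqref{eq:lambda} and multiplying by $q$ gives $a^2=1-qP\lambda^2/M$. Since $b=qP\lambda/M$, we obtain
\begin{equation}\label{eq:key}
Mb^2=Pq(1-a^2).
\end{equation}

Let $\ba_2,\ba_3,\dots$ run cyclically through the columns of the Hadamard matrix, and choose
\begin{equation}\label{eq:param}
P_0=\frac{a^2q^2P}{M},\qquad a_n^{(m)}=a,\qquad \beta_n=1,\qquad b_1^{(m)}=0,\qquad
b_n^{(m)}=b\,\alpha_n^{(m)}\quad(n\ge2).
\end{equation}
Thus the outputs of the initial slots are ignored, and $\bS_2=\bS_1/a$ has independent centered entries of variance $q^2P/M$.

\begin{lemma}\label{lem:bound}
With these parameters, $\bbE[X_n^2]\le P$ and $\bbE\|\bS_n\|^2\le P$ for all $n\ge2$.
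\end{lemma}

\begin{proof}
Let $n\ge2$, and let $\bV_n$ have entries $\alpha_n^{(m)}Z_n^{(m)}$. Because the modulation only changes signs, $\bV_n,\bV_{n+1},\dots$ are independent standard Gaussian vectors, and they are independent of $\bS_n$. Equations \eqref{eq:input} and \eqref{eq:state} read
\[
X_n=\ba_n^T\bS_n,\qquad a\bS_{n+1}=\bS_n-b\,(X_n\ba_n+\bV_n).
\]
Iterating $k$ times, where $0\le k\le M$, gives
\[
a^k\bS_{n+k}=\bS_n-b\sum_{j=0}^{k-1}a^j\,(X_{n+j}\ba_{n+j}+\bV_{n+j}).
\]
Take the inner product with $\ba_{n+k}$. By orthogonality the term containing $X_{n+j}$ vanishes unless $k=M$ and $j=0$, in which case it equals $-MbX_n$. Since $\ba_{n+M}=\ba_n$ and $1-Mb=q$, we get
\begin{equation}\label{eq:lag}
a^kX_{n+k}=\ba_{n+k}^T\bS_n-N_{n,k}\quad(0\le k<M),\qquad
a^MX_{n+M}=qX_n-N_{n,M}.
\end{equation}
Here $N_{n,k}=b\sum_{j<k}a^j\ba_{n+k}^T\bV_{n+j}$ is centered and independent of $\bS_n$. By \eqref{eq:key}, its variance is $Mb^2\sum_{j<k}a^{2j}=Pq(1-a^{2k})$. Taking second moments in \eqref{eq:lag} and using $a^{2M}=q$ yields
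\begin{align}
a^{2k}\,\bbE[X_{n+k}^2]&=\bbE[(\ba_{n+k}^T\bS_n)^2]+Pq(1-a^{2k})\qquad(0\le k<M),\label{eq:A}\\
\bbE[X_{n+M}^2]&=q\,\bbE[X_n^2]+(1-q)P.\label{eq:B}
\end{align}

For $n=2$, since $a^{2k}\ge q$, the right side of \eqref{eq:A} is at most $q^2P+Pq(1-q)=qP\le a^{2k}P$. So $X_2,\dots,X_{M+1}$ have power at most $P$, and \eqref{eq:B} carries this bound to every later input.

It now follows from \eqref{eq:A} that $\bbE[(\ba_{n+k}^T\bS_n)^2]\le P$ for all $n\ge2$ and $0\le k<M$. The $M$ vectors $\ba_{n+k}/\sqrt M$ form an orthonormal basis, and therefore
\[
\bbE\|\bS_n\|^2=\frac1M\sum_{k=0}^{M-1}\bbE[(\ba_{n+k}^T\bS_n)^2]\le P.\qedhere
\]
\end{proof}

The initial slots have total expected energy $MP_0\le P$, and Lemma~\ref{lem:bound} bounds the power of every other channel use. The lemma also allows us to apply Theorem~\ref{thm:error} with $W=P$ and $A_n=2^{-nR^*}$. This gives $R_n^{(m)}\ge R_m$ and, because $\pi P_0/(4P)=c$, the bound \eqref{eq:dexp}. That bound tends to zero when $R_m<R^*$, so all three conditions in \eqref{eq:ach} hold. Theorem~\ref{thm:main} is proved.\qed

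\medskip
The next two remarks explain the parameters and are not part of the proof.

\begin{remark}\label{rem:gain}
The gain $b$ can be found by minimizing the power at a given rate. Fix $a\in(0,1)$ and $q=a^{2M}$, leave $b$ free, and put $g=1-Mb$. If $g^2<q$, the computation leading to \eqref{eq:B} shows that the input power converges to
\[
\frac{(1-g)^2}{q-g^2}\cdot\frac{1-q}{M(1-a^2)}.
\]
Since $q(1-g)^2-(1-q)(q-g^2)=(g-q)^2$, this is smallest at $g=q$, where it equals $(1-q)^2/\bigl(Mq(1-a^2)\bigr)$. Equation \eqref{eq:key} says that this minimum is $P$. The same gain and power are obtained from block matrices in \cite[(28), (30)]{ACL} and \cite[(27)--(30)]{BMCL}.
\end{remark}

\begin{remark}\label{rem:filter}
Let $n\ge2$ and $d=lM+r+1$, with $l\ge0$ and $0\le r<M$. By \eqref{eq:lag}, the coefficient of $Z_n^{(m)}$ in $X_{n+d}$ is $-b\,a^{lM-r-1}\alpha_n^{(m)}\alpha_{n+d}^{(m)}$. These are the entries of the encoding matrices in \cite[(24), (27)]{BMCL}. In that paper the power, the user's own residual noise and the interference are evaluated as three separate sums \cite[(28), (34), (35)]{BMCL}. In our proof, Lemma~\ref{lem:bound} takes the place of all three.
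\end{remark}

\section{Extension to an Arbitrary Number of Users}\label{sec:allM}

Lemma~\ref{lem:bound} needs only $M$ orthogonal vectors whose entries have modulus one. Over $\mathbb C$ such vectors exist for every $M$. We can therefore recover the rate of \cite[Theorem 2]{LQG} for all $M$ by treating two real channel uses as one complex use, as is done in \cite{Kramer,LQG} (see also \cite[Remark 3]{ACL}). The resulting code is a complex variant of the scheme of Section~\ref{sec:scheme}, not an instance of it.

\begin{theorem}\label{thm:allM}
For every $M\ge1$ and $P>0$, every tuple with $0\le R_m<R^*$ for all $m$ can be achieved within power $P$ on the real channel of Section~\ref{sec:model}.
\end{theorem}

\begin{proof}
The odd-position and the even-position binary digits of $\Theta_m$ define two independent uniform points $\Theta_m'$ and $\Theta_m''$. Keep \eqref{eq:state}, \eqref{eq:const} and \eqref{eq:param}, but set
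\[
S_1^{(m)}=F_S^{-1}(\Theta_m')+iF_S^{-1}(\Theta_m''),\qquad
\alpha_n^{(m)}=e^{2\pi i\,mn/M},\qquad X_n=\ba_n^H\bS_n,
\]
where $H$ denotes the conjugate transpose. The real and imaginary parts of each input are sent in consecutive channel uses.

The complex noises are circularly symmetric, so multiplication by $\alpha_n^{(m)}$ preserves their law. The vectors $\ba_n$ have period $M$, and any $M$ consecutive ones are orthogonal with squared norm $M$. Hence the proof of Lemma~\ref{lem:bound} applies with $\ba^H$ in place of $\ba^T$ and $\frac12\bbE|\cdot|^2$ in place of each second moment. It gives $\bbE|X_n|^2\le2P$ and $\bbE\|\bS_n\|^2\le2P$. Inputs and states are circularly symmetric Gaussian variables, so each of their real and imaginary parts has variance at most $P$. In particular, the power constraint holds.

Choose $R_m<R'<R''<R^*$. The map $T_n^{(m)}$ has the real slope $a^n$, so the proof of Theorem~\ref{thm:error} applies to real and imaginary parts separately. After $n$ steps, user $m$ has two intervals of length at most $2^{-nR''}$ which contain $\Theta_m'$ and $\Theta_m''$, respectively, with probability tending to one.

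Let $k=\lceil nR'\rceil$. A uniform point lies within $2^{-nR''}$ of a multiple of $2^{-k}$ with probability at most $2^{k+1-nR''}$, which tends to zero. So, with probability tending to one, the midpoints of the two intervals have the same first $k$ digits as $\Theta_m'$ and $\Theta_m''$. The user interleaves these digits and outputs the corresponding open dyadic interval, of length $2^{-2k}$. The number of real channel uses is $2n+O(1)$, so the rate tends to $R'>R_m$, and \eqref{eq:ach} holds.
\end{proof}

\section{Conclusion}

We reproved the theorem of Truong and Yamamoto for the symmetric AWGN-BC with independent noises, under their assumption that a Hadamard matrix of order $M$ exists. Orthogonality reduces the analysis to the scalar identities \eqref{eq:lag}, which bound the input power and the decoding error together. With complex modulation on pairs of channel uses, the same identities give the same sum-rate for every $M$.

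\end{document}
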